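# Caching with a reduced number of predictions: the optimal trade-off up to an additive constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdel Sadek and Eliáš (2024) studied caching with action predictions when the predictor can be queried only a limited number of times. We determine the best competitive ratio in this model up to an additive constant. With cache size $k$, at most $b\le k$ queries per optimal page fault, and prediction error $\eta$, it is $\min\{1,\eta/(b\,\mathrm{OPT})\}\ln k+O(1)$. One algorithm attains this ratio for all $\eta$. It is $1$-consistent and $H_k$-robust, and the excess of its ratio over $1$ is optimal up to a constant factor. We also obtain bounds for well-separated queries and for predictors which are correct only with a small probability.

## 1 Introduction

In the caching problem (Sleator and Tarjan, 1985), requests to pages arrive one at a time and have to be served from a cache holding $k$ pages. A request to a missing page is a *page fault*. The algorithm then loads that page at unit cost and decides which page to evict. The optimal competitive ratio of randomized algorithms is $H_k=1+\frac12+\dots+\frac1k$ (Fiat et al., 1991; McGeoch and Sleator, 1991).

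Learning-augmented algorithms (Lykouris and Vassilvitskii, 2021) try to beat this ratio using predictions of unknown quality. They are judged by three criteria.

*Consistency.* The competitive ratio when all predictions are correct.

*Robustness.* The competitive ratio guaranteed for arbitrary predictions.

*Smoothness.* The competitive ratio as a function of the prediction error.

We work with the *action predictions* of Antoniadis et al. (2020). Each prediction is a guess of the current cache content of the optimal offline algorithm Belady, and its error is the number of wrongly guessed pages. Since running a predictor can be expensive, Abdel Sadek and Eliáš (2024), building on Im et al. (2022), restricted access to it in two ways.

*Bounded number of predictions:* The algorithm makes at most $b\,\mathrm{OPT}$ queries, where $\mathrm{OPT}$ is the cost of Belady.

*Well-separated queries:* Consecutive queries are at least $a$ time steps apart.

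Let $\eta$ be the total error of the received predictions and write $x=\eta/\mathrm{OPT}$. Their main theorem takes any increasing convex function $f$ with $f(0)=0$ and $f(i)\le 2^i-1$. It gives a $1$-consistent, $O(\log k)$-robust and $O(f^{-1}(x))$-smooth algorithm using $O(f(\log k))\,\mathrm{OPT}$ predictions. Their lower bound limits how large the error can be before the ratio must reach $\ln k$. It leaves open the best ratio at smaller errors, which we determine here.

### 1.1 Our results

A query is answered with a few page indices, and we bound both the number of queries and the number of indices. Section 2 gives the formal model. Throughout, $k\ge2$.

**Theorem 1.1.** *For every integer $1\le b\le k$, there is a randomized algorithm for caching which makes at most $b\,\mathrm{OPT}$ queries, receives at most $(b+2)\,\mathrm{OPT}$ indices, and satisfies*

$$\mathbb E[\mathrm{ALG}]\le 12\,\mathrm{OPT}+\frac{\ln k}{b}\,\eta,\tag{1}$$

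$$\mathbb E[\mathrm{ALG}]\le \mathrm{OPT}+\Big(70+21\,\frac{\ln k}{b}\Big)\eta,\tag{2}$$

$$\mathbb E[\mathrm{ALG}]\le H_k\,\mathrm{OPT}+\alpha_k,\tag{3}$$

*where $\alpha_k$ depends only on $k$. In particular, it is $1$-consistent and $H_k$-robust.*

The matching lower bound requires neither consistency nor robustness.

**Theorem 1.2.** *If a randomized algorithm makes at most $b\,\mathrm{OPT}$ queries and is $g$-smooth, then for every $x\ge0$,*

$$g(x)\ge 1+\max\Big\{(H_k-1)\min\{1,x/b\},\ (1-1/k)\min\{1,x\}\Big\}.$$

*This holds even if the algorithm knows $x$, each query reveals the whole predicted cache, and the predictor is lazy.*

Put $z=\min\{1,x/b\}\ln k$. By the two theorems, the optimal competitive ratio lies **between $z$ and $z+12$**. Since $\frac12\ln k\le H_k-1\le\ln k$, it also equals $1+\Theta(\min\{1,x\}+z)$.

Theorem 1.1 improves the main theorem of Abdel Sadek and Eliáš for all admissible $f$ at once. Indeed, $b=\lceil f(\log k)\rceil$ is at most $k$, and concavity of $f^{-1}$ gives $z\le f^{-1}(x)$. Moreover, every admissible $f$ has $f^{-1}(x)\ge\log(1+x)$, so their guarantee is a constant only for $x=O(1)$. Ours is a constant up to $x=\Theta(b/\log k)$, which is best possible. For $b=\sqrt k$ and $x=\sqrt k/\log k$, the guarantee drops from order $\log k$ to $O(1)$. Table 1 gives further examples.

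*Table 1: Smoothness for several budgets. Each bound refers to the error of the predictions received by the respective algorithm.*

| $b$ | Abdel Sadek and Eliáš, $O(b)\,\mathrm{OPT}$ queries | Theorem 1.1, $b\,\mathrm{OPT}$ queries |
|---|---|---|
| $\lceil\sqrt k\rceil$ | $O(1+\log(1+x))$ | $12+x\ln k/\sqrt k$ |
| $\lceil\ln^2k\rceil$ | $O(1+\sqrt x)$ | $12+x/\ln k$ |
| $\lceil\ln k\rceil$ | $O(1+x)$ | $12+x$ |
| $2$ | $O(1+kx)$ | $12+\frac12x\ln k$ |

The same trade-off can be reached with well-separated queries.

**Theorem 1.3.** *Let $a,b$ be positive integers with $ab\le k$. There is an algorithm whose queries are at least $a$ steps apart, which uses at most $b\,\mathrm{OPT}$ queries and indices, and whose expected cost is at most $(8+z)\,\mathrm{OPT}$.*

Our analysis also shows that a small fraction of correct answers is enough, however large the errors of the other answers are.

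**Theorem 1.4.** *Suppose that each prediction is correct with probability $\varepsilon$, independently, and is arbitrary otherwise. Then the algorithm of Theorem 1.1 has competitive ratio at most $13+\ln(1/\varepsilon)+(1-\varepsilon)^b\ln k$.*

### 1.2 Related work

The closest work is that of Abdel Sadek and Eliáš (2024). We take from it the model, the online detection of Belady's faults, and the division of the algorithm into a trusting part and a robust part. Their analysis assumes a lazy predictor, which ours does not. Antoniadis et al. (2020) obtained smoothness $O(1+\log(1+x))$ with a prediction in every step. Their result holds against any offline algorithm, while ours is relative to Belady.

Other work uses different kinds of predictions. For an oracle naming the cached page requested furthest in the future, bounds with slope $O(b^{-1}\log k)$ are known for $b=O(\log k)$ (Abdel Sadek and Eliáš, 2024, Section 8; Chen et al., 2025). Im et al. (2022) limit the number of next-arrival predictions. Among $1$-consistent algorithms, Chen et al. (2025) achieved robustness $2H_k+2$, and Chen et al. (2026) achieved $H_k+O(1)$. Skachkov et al. (2026) achieved robustness $H_k$, even without an additive term, together with smoothness optimal up to a constant factor. Their algorithm receives a next-arrival prediction with every request. Gupta et al. (2022) introduced $\varepsilon$-accurate predictions and gave an $O(\log(1/\varepsilon))$-competitive caching algorithm in their setting.

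Several of our tools are known. Multiplicative growth with a logarithmic potential is familiar from primal-dual caching (Bansal et al., 2012). Our distribution of evicted pages is conditional Poisson sampling (Hájek, 1964), whose monotonicity goes back to Efron (1965). Random priorities were used by Brodal et al. (2015), and Chen et al. (2026) discuss budgets for trusting a predictor. Proposition 2.3 is a variant of the switching rule of Skachkov et al. (2026, Lemma 4.1); see also Blum and Burch (2000). The lower bound uses the phases of Fiat et al. (1991), and a two-pass construction for small errors also appears in Skachkov et al. (2026). The main new ingredient is the voting algorithm of Section 3 and its analysis.

## 2 Preliminaries

All algorithms start with the same full cache $B_0$ and pay $1$ per loaded page. The requests are $r_1,\dots,r_T$. At a fault, Belady evicts a page whose next request is furthest in the future, which is optimal (Belady, 1966). We fix any tie-breaking rule, and denote by $B_t$ its cache after step $t$ and by $\mathrm{OPT}_t$ its cost up to that step.

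### 2.1 Action predictions

The prediction $P_t$ is any set of $k$ pages containing $r_t$. Its error is
$$\eta_t=|B_t\setminus P_t|=|P_t\setminus B_t|.$$
Requests and predictions do not depend on the random choices of the algorithm. After seeing $r_t$, the algorithm may *query* the predictor, and $\eta$ is the sum of $\eta_t$ over the steps with a query.

Our algorithms read only a small part of $P_t$. They submit an ordered list of pages and a number $n$, and receive the *indices* of the first $n$ listed pages absent from $P_t$ (or of all such pages, if there are fewer). A query contains at most two lists.

An algorithm is *$g$-smooth* if, for each $x\geq0$, there is a constant $\alpha$ such that $\mathbb E[\mathrm{ALG}]\le g(x)\,\mathrm{OPT}+\alpha$ on every instance where $\eta\le x\,\mathrm{OPT}$ with probability one. The query times of our algorithms are deterministic, so for them $\eta$ is determined by the instance.

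### 2.2 Caching: Belady's algorithm, lazy algorithms, and switching

An algorithm is *lazy* if it loads only the requested page. Every algorithm can be made lazy online at no additional cost (Borodin and El-Yaniv, 1998).

**Observation 2.1** (Abdel Sadek and Eliáš, 2024, Observation 2.1). *$\mathrm{OPT}_t$ equals the optimal cost of serving $r_1,\dots,r_t$.*

Call a step $s$ *critical* if Belady faults in it, and let $h_s$ be the page it evicts. By the observation, an online algorithm can recognize critical steps, although it does not know $h_s$.

**Observation 2.2.** *For upper bounds, we may assume that no page is requested after Belady has evicted it.*

*Proof.* Start with one copy of each page of $B_0$. In each critical step, create a new copy of the requested page. Replace every page in $r_t$, $B_t$ and $P_t$ by its latest copy, using a dummy copy for a predicted page which has none. The errors $\eta_t$ are unchanged. A copy evicted from $B_t$ is never requested again, because the next request to its page is critical. The new sequence contains exactly $\mathrm{OPT}$ copies outside $B_0$, so the translated schedule is still optimal.

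A solution for the copies gives a solution for the pages of no greater cost. A query about copies can be answered by a query about pages with no more indices, since outdated copies are known to be absent from $P_t$. ∎

We make this assumption everywhere except in Section 6. Every lazy algorithm then faults in every critical step. Its *excess*, defined as its cost minus $\mathrm{OPT}$, is the number of its faults in non-critical steps.

**Proposition 2.3.** *Let $A$ and $A'$ be lazy online algorithms with expected excesses $E$ and $E'$, and let $0<\gamma\le1$. There is an online algorithm which simulates both and has expected excess at most*
$$\min\{(1+\gamma)E,\ E'+4(k+2)/\gamma\}.$$

*Proof.* Condition on both simulated runs. Let $c_t$ and $c'_t$ indicate a non-critical fault at time $t$ of $A$ and $A'$, respectively. Set
$$L=4(k+2)/\gamma,\qquad S_t=\sum_{i\le t}\big(c'_i-(1+\gamma)c_i\big),\qquad q_t=\min\{1,e^{S_t/L}\}.$$
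Draw $\theta\in[0,1]$ uniformly, once. Before step $t$, move to the cache of $A$ if $\theta\le q_{t-1}$ and to the cache of $A'$ otherwise. Then serve $r_t$ as that algorithm does. With $V=\sum_t|q_t-q_{t-1}|$, the expected excess is at most
$$\sum_t\big(q_{t-1}c_t+(1-q_{t-1})c'_t\big)+kV.$$

Since $q_0=1$, the variation $V$ is at most twice the total decrease of $q$. The decrease in step $t$ is at most $2q_{t-1}c_t/L$. Hence $(k+2)V\le\gamma\sum_tq_{t-1}c_t$.

Let $G(y)=\int_0^y\min\{1,e^{v/L}\}\,dv$. Using first $|S_t-S_{t-1}|\le2$ and then convexity of $G$, we bound the expected excess by
$$\sum_tc'_t-\sum_tq_{t-1}(S_t-S_{t-1})-2V\ \le\ \sum_tc'_t-\sum_tq_t(S_t-S_{t-1})\ \le\ \sum_tc'_t-G(S_T).$$
Since $G(y)\ge\max\{y,-L\}$, taking expectations gives both bounds. ∎

### 2.3 Weighted random subsets

Let $w$ assign nonnegative weights to a finite set of pages, and put
$$e_j=e_j(w)=\sum_{|X|=j}\ \prod_{p\in X}w_p,$$
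with $e_0=1$ and $e_{-1}=0$. The value $e_j$ is positive exactly when $j$ is between $0$ and the number of positive weights. Newton's inequalities imply $e_j^2\ge e_{j-1}e_{j+1}$, so the ratios $e_j/e_{j-1}$ are nonincreasing where defined.

If $e_j>0$, let $\mu_j(w)$ be the distribution giving each $j$-element set $X$ probability $\prod_{p\in X}w_p/e_j$. Scaling all weights by a positive factor does not change it. Let $\pi_j(p)$ be the probability that $p\in X$.

**Lemma 2.4.** *Whenever the distributions involved are defined, the following hold.*

1. *$\pi_j(p)\le\pi_{j+1}(p)$.*
2. *There is a coupling of $X\sim\mu_j(w)$ and $X'\sim\mu_{j+1}(w)$ with $X\subset X'$.*
3. *Let $w'$ differ from $w$ only at $p$. There is a coupling of $\mu_j(w)$ and $\mu_j(w')$ in which the two sets differ by one exchange with probability $|\pi_j(p)-\pi'_j(p)|$ and are equal otherwise.*

*Proof.* Let $\bar w$ be $w$ with $p$ omitted, and let $\bar e_j=e_j(\bar w)$. Then
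$$e_j=\bar e_j+w_p\bar e_{j-1},\qquad 1-\pi_j(p)=\bar e_j/e_j.\tag{4}$$
Part 1 follows from $\bar e_je_{j+1}-\bar e_{j+1}e_j=w_p(\bar e_j^{\,2}-\bar e_{j-1}\bar e_{j+1})\ge0$.

Given $p\in X$, the set $X\setminus\{p\}$ has law $\mu_{j-1}(\bar w)$. Given $p\notin X$, it has law $\mu_j(\bar w)$. For part 2, use part 1 to decide the membership of $p$ so that $p\in X$ implies $p\in X'$. If only $X'$ contains $p$, the remainders have the same law, and we take them equal. Otherwise their sizes differ by one, and we use induction on the number of pages.

For part 3, couple the two decisions about $p$ so that they disagree with probability $|\pi_j(p)-\pi'_j(p)|$. Take equal remainders if they agree, and nested remainders from part 2 if they do not. ∎

These couplings can be used online: given the current set, draw the new one from its conditional distribution.

## 3 Bounded number of predictions

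This section proves Theorem 1.1. We simulate two procedures, Tracker and Voter, with independent random bits. Tracker keeps the excess small when errors are rare. Voter provides the sharp dependence on the error.

**Tracker** maintains a set $F$ of pages. An *epoch* lasts from a critical step until just before the next one, so $B_t$ is constant during an epoch. Tracker synchronizes with the predictor at the start of each epoch and at one random time soon afterwards. At other times it runs the random marking algorithm. It has a limited allowance of removals, and when this runs out, $F$ may grow beyond $k$ pages.

> **Algorithm 1: Tracker.** Start with $F=B_0$. In step $t$:
>
> 1. If $t$ is critical, set $s:=t$ and draw $u$ uniformly from $\{s,\dots,s+\lceil b/2\rceil-1\}$.
> 2. Add $r_t$ to $F$.
> 3. If $t\in\{s,u\}$, *synchronize*: remove the pages of $F\setminus P_t$ one at a time and erase all marks.
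> 4. Mark $r_t$. If $|F|>k$, remove a uniformly random unmarked page of $F$.
>
> Skip any removal which would bring the total number of removals above $2\,\mathrm{OPT}_t$.

Marked pages belong to $B_t$, so the unmarked page in line 4 exists. Tracker asks only for as many indices as it may still remove. It therefore receives at most $2\,\mathrm{OPT}$ of them.

**Voter** opens a *ballot* in each critical step and closes it after $b$ queries. The answers increase the weights of pages absent from the prediction. For each closed ballot, Voter leaves out one page sampled according to the weights. For each open ballot, it leaves out one uniformly random page. The latter costs $O(1/k)$ per step, so waiting up to $k$ steps for the answers costs only a constant.

Formally, Voter keeps the set $N$ of pages seen so far, weights $w$ on $N$, the number $m$ of closed ballots, and a random set $X\sim\mu_m(w)$. Each page also has a fixed *priority*, drawn independently and uniformly from $[0,1]$. We include the separation parameter $a$, which equals $1$ for Theorem 1.1.

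> **Algorithm 2: Voter.** Start with $N=B_0$, $w=0$, $m=0$ and $X=\emptyset$. In step $t$:
>
> 1. If $t$ is critical, *raise* each weight below $1/k$ to $1/k$, one page at a time. Then add $r_t$ to $N$ with weight $0$ and open ballot $t$.
> 2. If $t$ is not critical, *reset* the weight of $r_t$ to $0$.
> 3. If $a$ divides $t$ and $n\ge1$ ballots are open, query the set $Q$ of the $n$ lightest pages of $N\setminus P_t$, breaking ties by a fixed rule. *Raise* the weight of each page of $Q$ by $1/b$, one at a time.
> 4. *Close* each ballot which has been open during $b$ queries, increasing $m$ by one for each.
> 5. Let $U$ be the $k$ pages of highest priority in $N\setminus X$. The cache $R_t$ is $U$ if $r_t\in U$. Otherwise it is $U$ with one page replaced by $r_t$.
>
> After every raise, reset and closing, update $X$ using Lemma 2.4. Then, if $e_m<e_{m-1}$, *rescale* by multiplying all weights by $e_{m-1}/e_m$.

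Let $D=\{h_s:\text{ballot }s\text{ is closed}\}$. The page $h_s$ has weight at least $1/k$ from line 1 of step $s$ onwards, because it is never requested again. Thus $D$ consists of $m$ pages of positive weight, and $\mu_m(w)$ is always defined.

Since $|N|=k+\mathrm{OPT}_t$, the set $Q$ exists and $|N\setminus X|=k+n$, where $n$ is the current number of open ballots. In line 5, $r_t$ has weight $0$, so $r_t\notin X$. The weights do not depend on the random choices.

The following lemma about Voter is proved in Section 3.2.

**Lemma 3.1.** *Let $ab\le k$. Voter uses at most $b\,\mathrm{OPT}$ queries and indices. There is a number $\Lambda$, determined by the instance, with*
$$0\le\Lambda\le\min\{\mathrm{OPT},\ \eta/b\}\ln k,$$
*such that for every $\tau$, the expected cost of Voter up to step $\tau$ is at most $8\,\mathrm{OPT}_\tau+\Lambda$.*

### 3.1 Analysis of Tracker

With $a=1$, Voter queries in steps $s,\dots,s+b-1$ for each critical $s$. These include all steps in which Tracker might synchronize, so Tracker needs no further queries.

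Call a removal at time $t$ *wrong* if the removed page is in $B_t$. Let $W$ be the total number of wrong removals, and let $F_t$ be the set $F$ after step $t$.

**Lemma 3.2.** *We have $W\le2\,\mathrm{OPT}$ and $\mathbb E[W]\le(7+2\ln k/b)\,\eta$. If $|F_t|>k$, then $W\ge\mathrm{OPT}_t$.*

*Proof.* The first bound follows from the allowance. If $|F_t|>k$, a removal was skipped in the current epoch, so $2\,\mathrm{OPT}_t$ removals have been made. Each page is removed at most once after Belady evicts it. Hence at least $\mathrm{OPT}_t$ of these removals were wrong.

To bound $\mathbb E[W]$, fix an epoch starting at $s$. Condition on $u$ and on the state before the epoch. Once one removal is skipped, all later removals in the epoch are skipped. It is therefore enough to count the wrong removals in this epoch with the allowance ignored.

A synchronization at time $v$ makes at most $|B_v\setminus P_v|=\eta_v$ wrong removals. It leaves a set $F^\circ\subseteq P_v$ with $d:=|F^\circ\setminus B_v|\le\eta_v$. Until the next synchronization, let $Z$ be the set of marked pages and $Y=F^\circ\setminus Z$. By induction and symmetry, $F$ is obtained from $Y\cup Z$ by deleting a uniformly random subset of $Y$ of size
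$$c=\max\{0,|Y|+|Z|-k\}.$$
Since $Y\cup Z\subseteq F^\circ\cup B_v$, we have $c\le d$.

A removal in line 4 has one of two causes. Either $c$ increases, which happens at most $d$ times, or a deleted page of $Y$ is requested. A request to $Y$ finds its page deleted with probability $c/|Y|$, and it decreases $|Y|$ by one. If $d\geq1$, then $2\le|Y|\le k$ at such a request, since $Y$ also contains a page outside $B_v$. So line 4 makes at most $d+d(H_k-1)=dH_k$ removals in expectation.

If $v=s<u$, we can say more. Fewer than $k/2$ requests lie strictly between $s$ and the next synchronization, and $|Z|\le k/2$ before each of them. Then $c>0$ implies $|Y|\ge k/2$, and line 4 makes at most $2d$ removals in expectation.

The epoch therefore contributes at most $3\eta_s$, plus $(1+H_k)\eta_u$ if $u$ falls inside it. Each possible value of $u$ has probability at most $2/b$, and the epochs are disjoint. Thus
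$$\mathbb E[W]\le3\eta+\frac{2(1+H_k)}b\,\eta\le\Big(7+\frac{2\ln k}b\Big)\eta.\qquad∎$$

**Proof of Theorem 1.1.** Define a lazy algorithm $A$ which first updates both simulations in each step. At a fault at time $t$, it evicts a page outside $F_t$ if $|F_t|\le k$, and a page outside $R_t$ otherwise. Such a page exists, because the chosen set contains $r_t$ and has at most $k$ pages.

Let $\tau$ be the last step with $|F_\tau|>k$, or $0$ if there is none. Consider a non-critical fault of $A$ on a page $p$. After the previous request to $p$ (or at time $0$, if there was none), $p$ belonged to both $F$ and $R$. It has stayed in Belady's cache ever since. Because $A$ evicted $p$ in this interval, one of two events took place in it: Tracker wrongly removed $p$, or Voter evicted $p$ no later than step $\tau$. Different faults give different events. So the excess of $A$ is at most $W$ plus the cost of Voter up to $\tau$.

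The time $\tau$ is independent of the random bits of Voter. By Lemma 3.2, $\mathrm{OPT}_\tau\le\min\{\mathrm{OPT},W\}$. Lemma 3.1 now bounds the expected excess $E$ of $A$:
$$E\le\mathbb E[W]+8\,\mathbb E[\mathrm{OPT}_\tau]+\Lambda\le\Lambda+\min\{10\,\mathrm{OPT},\ 9\,\mathbb E[W]\}.$$

McGeoch and Sleator (1991) give an online algorithm without predictions whose expected cost is at most $H_k\mathrm{OPT}$ plus a constant depending only on $k$. Let $A'$ be its lazy version. Our final algorithm combines $A$ and $A'$ by Proposition 2.3 with $\gamma=1/(10+\ln k)$. This gives (3).

Since $E\le(10+\ln k)\,\mathrm{OPT}$, we have $\gamma E\le\mathrm{OPT}$, and so
$$\mathbb E[\mathrm{ALG}]\le12\,\mathrm{OPT}+\Lambda.\tag{5}$$
This implies (1). Since $\gamma\le0.1$ and $E\le(63+19\ln k/b)\,\eta$, we also get (2). The queries are those of Voter, and the two procedures together receive at most $(b+2)\,\mathrm{OPT}$ indices. ∎

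### 3.2 Analysis of Voter

We first assign the answers to ballots. Then we bound the number of exchanges in $X$ using a potential, and finally we pass from $X$ to the cache.

Consider a query at time $t$. Call $q\in Q$ a *good vote* for an open ballot $s$ if either $q=h_s$, or $q\in D$ and $w_q\le w_{h_s}$ when $Q$ is chosen. The second case is needed because even a correct prediction may return pages that Belady evicted long ago.

**Lemma 3.3.** *There is a bijection between $Q$ and the open ballots under which all but at most $\eta_t$ ballots get a good vote.*

*Proof.* Assign $h_s$ to $s$ whenever $s$ is open and $h_s\in Q$. Every remaining page of $Q$ lies in $D$ or in $B_t$. Call it *false* if it lies in $B_t$. Call a remaining ballot $s$ *hidden* if $h_s\in P_t$.

False pages belong to $B_t\setminus P_t$, and the pages $h_s$ of hidden ballots belong to $P_t\setminus B_t$. So there are at most $\eta_t$ of each. Pair false pages with hidden ballots as far as possible, and complete the bijection arbitrarily. At most $\eta_t$ pairs then contain a false page or a hidden ballot.

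In any other remaining pair $(q,s)$, we have $q\in D$ and $h_s\in(N\setminus P_t)\setminus Q$. The choice of $Q$ gives $w_q\le w_{h_s}$. ∎

Fix such a bijection for every query. For a ballot $s$ which is eventually closed, let $v_s\in\{0,\dots,b\}$ be the number of good votes assigned to it. Define
$$\ell(y)=-\ln\Big(y+\frac{1-y}k\Big),\qquad\Lambda=\sum_{s\text{ closed}}\ell(v_s/b).\tag{6}$$
By concavity of the logarithm, $0\le\ell(y)\le(1-y)\ln k$ on $[0,1]$. Lemma 3.3 gives $\sum_s(b-v_s)\le\eta$. Hence $\Lambda$ satisfies the bounds stated in Lemma 3.1.

When a page $q\in D$ is raised by $\delta$, call $\ln(1+\delta/w_q)$ the *gain* of this raise, where $w_q$ is the weight just before it. The next lemma shows that a good vote for an old page is worth as much as a vote for $h_s$.

**Lemma 3.4.** *Let $\Gamma_s$ be the total gain of the good votes from $D$ assigned to ballot $s$. When the ballot is closed,*
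$$\ln(1/w_{h_s})-\Gamma_s\le\ell(v_s/b).$$

*Proof.* While the ballot is open, consider $\omega=w_{h_s}\exp(\Gamma)$, where $\Gamma$ is the part of $\Gamma_s$ collected so far. The value $\omega$ starts at $1/k$ or more, never decreases, and is at least $w_{h_s}$.

A vote for $h_s$ increases $\omega$ by $\exp(\Gamma)/b\ge1/b$. A good vote for $q\in D$ increases it by $\omega/(bw_q)$. Between the choice of $Q$ and this raise, $w_q$ changes only by rescaling, which multiplies $w_{h_s}$ by the same factor. So $w_q\le w_{h_s}\le\omega$ still holds, and the increase is again at least $1/b$.

At the closing, therefore, $\omega\ge1/k+v_s/b$, and $\ln(1/\omega)\le\ell(v_s/b)$. ∎

**Lemma 3.5.** *The expected number of exchanges in $X$ caused by raises and resets up to step $\tau$ is at most $4\,\mathrm{OPT}_\tau+\Lambda$.*

*Proof.* Let $\Delta$ be the total amount of all raises up to step $\tau$. Line 1 raises only pages of $B_{t-1}$, each by at most $1/k$. Line 3 adds a total of at most $1$ per ballot. Thus $\Delta\le2\,\mathrm{OPT}_\tau$.

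Define
$$M=\max_{j\ge m}e_j,\qquad\Psi=\ln M-\sum_{h\in D}\ln w_h.$$
Initially $\Psi=0$. At all times $\Psi\ge0$, because $\prod_{h\in D}w_h$ is a term of $e_m$. Adding a page of weight $0$ does not change $\Psi$. We consider the four other operations.

*Rescaling by a factor $\lambda$.* We have $e_m<e_{m-1}$ before it and $e_m=e_{m-1}$ after it. By log-concavity, $M=e_m$ at both moments. Both $\ln M$ and $\sum_{h\in D}\ln w_h$ grow by $m\ln\lambda$, so $\Psi$ is unchanged. Rescaling ensures that $e_{m-1}\le e_m$ before each of the remaining operations.

*Raising $p$ by $\delta$.* By (4) and Lemma 2.4, an exchange occurs with probability
$$\frac{\bar e_m}{e_m}-\frac{\bar e_m}{e_m+\delta\bar e_{m-1}}\le\frac{\delta\,\bar e_{m-1}}{e_m}\le\delta.$$
For $j\ge m$, the new value of $e_j$ is at most $e_j+\delta e_{j-1}\le(1+\delta)M$. Hence $\Psi$ increases by at most $\delta$, minus the gain if $p\in D$.

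*Resetting $p$.* Here $p\notin D$, and an exchange occurs with probability $\pi_m(p)$. Each positive $e_j$ with $j\ge m$ is multiplied by $1-\pi_j(p)$, which is at most $1-\pi_m(p)$ by Lemma 2.4. So $\Psi$ decreases by at least $-\ln(1-\pi_m(p))\ge\pi_m(p)$.

*Closing ballot $s$.* The maximum defining $M$ is now taken over fewer terms, and $h_s$ joins $D$. So $\Psi$ increases by at most $\ln(1/w_{h_s})$.

Sum these changes up to step $\tau$. Gains are nonnegative, and each vote is assigned to only one ballot. By Lemma 3.4, the increases at closings minus all the gains total at most $\Lambda$. Since $\Psi$ ends nonnegative, resets cause at most $\Delta+\Lambda$ exchanges in expectation. Raises cause at most $\Delta$ more. ∎

**Proof of Lemma 3.1.** Each ballot takes part in at most $b$ queries and accounts for one index in each. This bounds the numbers of queries and indices.

The set $N\setminus X$ changes by one insertion per critical step, one deletion per closing, and the exchanges counted in Lemma 3.5. Each such change replaces at most one of its $k$ pages of highest priority. Indeed, the old and the new top $k$ both lie among the top $k+1$ pages of the union of the old and the new set. Hence at most $6\,\mathrm{OPT}_\tau+\Lambda$ pages enter $U$ up to step $\tau$, in expectation.

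Each step with $r_t\notin U$ adds at most two loads, one to fetch $r_t$ and one to undo the replacement. Let $n_t$ be the number of ballots open at the end of step $t$. The priorities are independent of $X$, so
$$\Pr[r_t\notin U]=\frac{n_t}{k+n_t}\le\frac{n_t}k.$$
A ballot stays open for at most $ab\le k$ steps, so $\sum_{t\le\tau}n_t\le k\,\mathrm{OPT}_\tau$. The additional loads therefore cost at most $2\,\mathrm{OPT}_\tau$ in expectation. ∎

## 4 Well-separated queries to the predictor

**Proof of Theorem 1.3.** Run Voter alone with parameters $a$ and $b$. It queries only at multiples of $a$, and Lemma 3.1 with $\tau=T$ gives the remaining claims. ∎

By Theorem 1.2, this ratio is within an additive $8$ of the optimum, even among algorithms whose queries need not be separated.

For $a\le k$, Abdel Sadek and Eliáš (2024, Theorem 1.5) obtain smoothness $O(f^{-1}(ax))$ in this regime. To compare, choose $b=\min\{\lceil f(\log k)\rceil,\lfloor k/a\rfloor\}$. Then $ab\ge f(\log k)/2$, and concavity gives $z\le2f^{-1}(ax)$. So Theorem 1.3 implies their bound, and it removes the dependence on $a$ whenever $a\lceil f(\log k)\rceil\le k$.

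## 5 Conclusions

For every integer budget $1\le b\le k$ and every prediction error, we have determined the optimal competitive ratio of caching with action predictions up to an additive constant. It can be attained together with optimal consistency and robustness. We have not determined the trade-off for $b<1$ or $b>k$, and we have not optimized the constants. Voter stores $k+\mathrm{OPT}$ weights, so a practical version would need a way of forgetting old pages.

## 6 Lower bounds

**Proof of Theorem 1.2.** We may assume that the algorithm is lazy. We use $k+1$ pages, so every prediction has error at most $1$. Let $p_0$ be the page missing from the initial cache.

The input has $n$ rounds. Round $i$ starts with a request to $p_{i-1}$ and requests every page except one page $p_i\ne p_{i-1}$. A final request to $p_n$ follows round $n$. Belady evicts $p_i$ at the start of round $i$, so $\mathrm{OPT}=n+1$.

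Charge to round $i$ the faults after its first request, up to and including the request to $p_i$ which follows the round. All pages other than $p_{i-1}$ are requested in this interval, so every round is charged at least $1$.

The first $\lfloor\rho n\rfloor$ rounds are *hard*, for a value $\rho\in[0,1]$ chosen below. The later rounds are arbitrary, and after the hard rounds $P_t=B_t$. In each of the two constructions, the predictor is lazy and agrees with Belady at the end of every round.

*First bound.* Let $\rho=\min\{1,x/b\}$. In a hard round $i$, choose a uniformly random order $q_1,\dots,q_k$ of the pages other than $p_{i-1}$, and put $p_i=q_k$. After the first request, issue $k$ blocks, where block $j$ is
$$p_{i-1},\,q_1,\dots,q_j.$$
The last request of block $k$ is the request to $p_i$ which follows the round. During hard rounds, the predictor evicts the least recently used page, so it reveals nothing about the future.

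Consider the page missing from the algorithm's cache just before block $j$. If it was already requested in this round, the block causes a fault. Otherwise it equals $q_j$ with probability $1/(k-j+1)$. So a hard round is charged at least $H_k$ in expectation.

The hard rounds on their own form an instance with optimal cost $\lfloor\rho n\rfloor$. The algorithm must respect its budget on that instance, so it makes at most $b\rho n$ queries during these rounds. Therefore $\eta\le b\rho n\le x\,\mathrm{OPT}$ always holds.

By averaging, some fixed instance has expected cost at least $n+\lfloor\rho n\rfloor(H_k-1)$. Letting $n\to\infty$ gives $g(x)\ge1+\rho(H_k-1)$.

*Second bound.* Let $\rho=\min\{1,x\}$. At the first request of a hard round $i$, the predictor evicts a page $q\neq p_{i-1}$ chosen by a fixed rule. Choose $p_i$ uniformly among the $k$ pages other than $p_{i-1}$. If $p_i\ne q$, request $q$ next and let the predictor evict $p_i$. In either case, finish the round with two passes over all pages other than $p_i$. Only the first prediction of the round can be wrong, so $\eta\le\rho n\le x\,\mathrm{OPT}$.

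With probability $1-1/k$, the page missing from the algorithm's cache after the first request is not $p_i$. The algorithm then faults before the second pass. The second pass and the following request to $p_i$ contain all $k+1$ pages, so they always cause a fault. A hard round is thus charged at least $2-1/k$ in expectation, and as before $g(x)\ge1+\rho(1-1/k)$. ∎

## 7 $\varepsilon$-accurate predictions

We adapt the noise model of Gupta et al. (2022) to action predictions. Fix the request sequence. Each step is declared *accurate* independently with probability $\varepsilon\in(0,1]$, and $P_t=B_t$ in accurate steps. The other predictions may depend on the requests and on the whole set of accurate steps, but not on the random bits of the algorithm.

**Proof of Theorem 1.4.** Conditioned on the predictions, inequality (5) holds. It remains to bound $\mathbb E[\Lambda]$.

The query times of a closed ballot $s$ depend only on the requests. So the number $J$ of its accurate queries is binomial with parameters $b$ and $\varepsilon$. By Lemma 3.3, $v_s\ge J$. The function $\ell$ in (6) is decreasing, with $\ell(0)=\ln k$ and $\ell(y)\le\ln(1/y)$. Hence
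$$\ell(v_s/b)\le\mathbf 1[J=0]\,\ln k+\ln\frac{2b}{J+1}.$$
We have
$$\mathbb E\Big[\frac1{J+1}\Big]=\frac{1-(1-\varepsilon)^{b+1}}{(b+1)\varepsilon}\le\frac1{b\varepsilon}.$$
Jensen's inequality gives $\mathbb E[\ell(v_s/b)]\le(1-\varepsilon)^b\ln k+\ln(2/\varepsilon)$. Summing over the at most $\mathrm{OPT}$ closed ballots and substituting into (5) completes the proof. ∎

In particular, if $\varepsilon^{-1}\ln\ln k\le b\le k$, the competitive ratio is at most $\ln(1/\varepsilon)+14$.
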